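# Maintaining Tableaux with Global Caching for Hybrid PDL: The Cost of Eventualities and Nominals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much time it takes to keep the closure statuses of a tableau for HPDL (Hybrid Propositional Dynamic Logic) up to date after every expansion step. We work with Nguyen's calculus, under conventions that make the statuses a function of the current tableau, and we ignore factors polynomial in the input ABox. For every expansion strategy, expected time $N+UD$ suffices, where the tableau has $N$ nodes, $U$ complex states and $D$ simple nodes that can reach a nominal. For ABoxes in PDL this is linear in $N$. The method simulates expansions by edge deletions in a fixed nonblocking network. Conversely, maintaining PDL tableaux is as hard as decremental reachability in arbitrary directed graphs. Under the randomized Strong Exponential Time Hypothesis, one nominal rules out time $N^{2-\varepsilon}$. Under the online matrix-vector conjecture, even for PDL, tests of whether a node can still affect the root cannot be added at linear cost.

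## 1 Introduction

A tableau for propositional dynamic logic (PDL) is an "and-or" graph. A node may be closed by a clash, by its successors, or because one of its eventualities can no longer be fulfilled. Since Pratt [13], such procedures have been made to run in exponential time by sharing nodes. Nguyen [11] extended this approach to HPDL, the extension of PDL with nominals. In his calculus, simple nodes describe unnamed individuals and are shared by complex states, which describe the named ones. A simple node may then be closed with respect to one complex state and open with respect to another.

The appeal of tableaux is that the graph actually built may be far smaller than the worst case. To exploit this, one wants to recognize closed nodes as early as possible. On-the-fly checks of eventualities were developed by Abate, Goré and Widmann [1], Goré and Widmann [6], and Nguyen and Szałas [12]. Kaminski and Smolka [9] studied the pruning of partial tableaux. For HPDL, [11] leaves the choice between on-the-fly and periodic checks to the implementer. Repeating a reachability test after each expansion or closure takes time quadratic in the size of the tableau. To our knowledge, it has not been asked whether this overhead is necessary.

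Linear or nearly linear bounds are known in three related situations:

- "And-or" graphs without eventualities can be evaluated on the fly (Liu and Smolka [10]).
- Vertices that can reach neither a goal nor an unexplored vertex can be detected in a growing graph, provided that nothing is deleted (Stanford and Veanes [14]).
- Reachability can be maintained under deletions, provided that nothing is inserted [2, 3]. Chatterjee et al. [5] used [2] to speed up iterated elimination in Markov decision processes that are given in advance.

In a tableau, insertions and deletions alternate. Expansions add edges, and a closed "and"-node takes with it all the paths through it.

In this article, we show that eventualities can nevertheless be maintained on the fly in expected linear time, up to factors polynomial in the input. We represent an unexpanded node by a terminal of a switching network, from which every other terminal can be reached. Expanding the node then only requires deleting the unwanted connections. With nominals our bound becomes at most quadratic, and we show that the exponent 2 is optimal under the randomized Strong Exponential Time Hypothesis (SETH) [8]. The network and its counting argument are essentially Cantor's [4]. The lower bound for nominals uses the splitting of variables from Williams [15].

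Section 2 recalls the calculus and defines the problem. Section 3 describes the algorithm and states the results, and Section 4 illustrates it. Section 5 contains the proofs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Tableaux for HPDL

We recall what we need from [11]. The input is an ABox $\Gamma$ of size $n$ in negation normal form, consisting of assertions $a{:}\varphi$ and $\sigma(a,b)$. It is a *PDL ABox* if no nominal occurs inside any of the formulas $\varphi$. We write $\overline\xi$ for the negation of $\xi$ in normal form, and $o{:}\varphi$ for either an assertion or the bare formula $\varphi$.

Compound programs are translated to finite automata $A$, which give modal operators $[A,q]$ and $\langle A,q\rangle$. Our upper bounds hold for any polynomial-time translation. In the lower bounds we specify the automata and regard them as part of the input. An *eventuality* has the form $o{:}\langle A,q\rangle\varphi$ or $o{:}\langle\omega\rangle\langle A,q\rangle\varphi$, where $\omega$ is an atomic program or a test.

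A node is *complex* (labeled by assertions) or *simple* (labeled by formulas), and it is a *state* or a *non-state*. Its *full label* also contains the formulas already reduced and, for complex nodes, the recorded equalities between nominals. Nodes with the same contents are identified. The root is a complex non-state labeled $\Gamma$. Nodes are expanded as follows.

- A non-state is expanded by a static rule or by identifying two nominals. The static rules decompose conjunctions, disjunctions and tests, introduce automata, and propagate boxes along assertions $\sigma(a,b)$. They replace $[A,q]\varphi$ by all $[\omega][A,q']\varphi$ with $(q,\omega,q')$ a transition, together with $\varphi$ if $q$ is accepting. For $\langle A,q\rangle\varphi$ they branch over the dual alternatives. A reduced formula is not decomposed again.
- A non-state to which none of these rules applies gets one successor, a state with the same label. A simple state forgets the reduced formulas.
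- For each $o{:}\langle\sigma\rangle\varphi$ in its label, a state gets a simple non-state successor. This successor is labeled by $\varphi$ and all $\psi$ such that $o{:}[\sigma]\psi$ is in the label of the state. It has no reduced formulas.

As an exception, a simple node whose label has a nominal as an element is *blocked* and is never expanded. A simple node is *dependent* if a blocked node, possibly itself, is reachable from it. A node has a *clash* if it contains $o{:}\bot$ or $a{:}\neg a$, or if its full label contains a pair $\xi,\overline\xi$.

For a blocked node $v$, put
$$X_v=\{a{:}\varphi \mid a,\varphi\in\mathit{Label}(v),\ a\text{ a nominal},\ \varphi\ne a\}.$$
The node $v$ *conflicts* with a complex state $u$ if the full label of $u$ contains $\overline\xi$ for some $\xi\in X_v$. Otherwise, $v$ is *absorbed* by $u$ if that full label includes $X_v$, and *pending* for $u$ if it does not.

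A *step* is an expansion or a re-expansion. In a re-expansion, an expanded complex state that is not closed and has a pending node is declared incomplete and discarded. Its predecessor then receives new non-state successors.

The contents and successors of a node can be computed in time $n^{O(1)}$. A tableau has at most $2^{n^{O(1)}}$ nodes, and each is re-expanded at most once [11, Section 5.1].

### 2.2 Statuses

The following notion abstracts the graphs of traces used in [12].

**Definition 2.1.** A *traced graph* is a finite directed graph in which each node is either *unexpanded*, with no outgoing edges, or an expanded *and-node* or *or-node*. A node may be *marked*, and it owns a finite set of *tokens*. Tokens of expanded nodes have *arcs*, which lead to arbitrary tokens or to a symbol $\checkmark$. The *size* of the graph counts nodes, edges, tokens and arcs.

A set $O$ of nodes is *viable* if:

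1. no node in $O$ is marked;
2. each or-node in $O$ has a successor in $O$, and each and-node in $O$ has all its successors in $O$;
3. from each token of a node in $O$, a path of arcs, using only tokens of nodes in $O$, leads to $\checkmark$ or to a token of an unexpanded node.

A union of viable sets is viable. The nodes in the largest viable set are *open*, and the others are *closed*. □

A traced graph evolves by three operations: creating an unexpanded node with its tokens, expanding an unexpanded node by supplying its kind, edges and arcs, and marking a node. *Closed nodes stay closed.* Indeed, the old nodes of a set that is viable after an operation form a viable set before it. For an expansion, truncate each path at its first token of the expanded node.

In a tableau, let the tokens of $v$ be the pairs $(v,\xi)$ with $\xi$ an eventuality in its full label. The definition of $\Diamond$-realizability in [11] gives the following arcs, each of which is present when its endpoints exist. The *local* arcs stay within one node and lead:

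- from $o{:}\langle A,q\rangle\varphi$ to $\checkmark$, if $q$ is accepting and $o{:}\varphi$ is in the full label;
- from $o{:}\langle A,q\rangle\varphi$ to $o{:}\langle\omega\rangle\langle A,q'\rangle\varphi$, if $(q,\omega,q')$ is a transition;
- from $o{:}\langle\psi?\rangle\langle A,q\rangle\varphi$ to $o{:}\langle A,q\rangle\varphi$, if $o{:}\psi$ is in the full label.

The other arcs follow edges $(v,w)$. If $v$ is a non-state, then $(v,\xi)$ leads to $(w,\xi')$. Here $\xi'$ is the continuation of $\xi$ if the rule unfolds a transition or a test of $\xi$ on that branch, and $\xi'=\xi$ otherwise. If $v$ is a state and $w$ is its successor for $o{:}\langle\sigma\rangle\langle A,q\rangle\varphi$, then this token leads to $(w,\langle A,q\rangle\varphi)$.

**Definition 2.2.** Let $G_0$ be the traced graph on the simple nodes in which expanded states are and-nodes, expanded non-states are or-nodes, and nodes with a clash are marked. For an expanded complex state $u$, obtain $G_u$ from $G_0$ as follows:

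- add $u$ as an and-node, marked if it has a clash;
- mark the blocked nodes that conflict with $u$;
- expand each absorbed node $v$ as an and-node without successors, with its local arcs and the arcs $(v,\xi)\to(u,a{:}\xi)$ for nominals $a\in\mathit{Label}(v)$.

A simple node is *closed* if it is closed in $G_0$, and *closed w.r.t. $u$* if it is closed in $G_u$. A complex state $u$ is *closed* if it has a clash or is closed in $G_u$. Inductively, a complex non-state is *closed* if it has a clash, or if it is expanded and all its successors are closed. □

This is the exhaustive application of the closing rules of [11], with four conventions:

- We use the optimization of [11] that closes a node outright when no nominal is involved.
- Relative statuses keep being propagated through a simple non-state after it has first received one.
- A pending node counts as unexpanded. Thus it is not closed merely because the nominal rule has not yet been applied to it.
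- Relative statuses are defined for all simple nodes, whether or not they can affect the root.

None of our proofs uses the soundness or completeness theorem of [11].

**Definition 2.3.** A *status algorithm* receives $\Gamma$ and then a sequence of steps, one at a time. After each step, it lists the newly closed nodes, and any status in Definition 2.2 can be looked up in time $n^{O(1)}$. The steps are chosen by an arbitrary *strategy*, which may inspect the tableau and the statuses. The time the strategy takes to choose is not counted. □

We write $N$, $U$ and $D$ for the total numbers of nodes, complex states and dependent nodes. A node is *relevant* if some path from the root to it has no closed node. A test of this kind is suggested in [11] for avoiding useless expansions.

### 2.3 Decremental Reachability

In *decremental reachability*, we are given a directed graph with at most $m$ vertices and edges, and a target $t$. Edges are deleted one at a time, and we must be able to tell in constant time whether a given vertex reaches $t$. We use the word RAM model.

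**Theorem 2.4** ([2, Theorem 1.1] and [3, Corollary 1.9], with edges reversed). *Decremental reachability can be solved, always with correct answers, in expected total time $O(m\log^4m)$. It can be solved deterministically in total time $m^{1+o(1)}$.*

The vertices disconnected by each deletion can be listed in $O(m)$ additional total time. If deleting $(x,y)$ disconnects $v$ from $t$, then $v$ still reaches $x$ through newly disconnected vertices. A backward search from $x$ therefore finds them all, and each vertex is disconnected only once.

## 3 A Status Algorithm for HPDL

### 3.1 The Data Structure

Tokens and arcs are stored in a graph of the following kind.

**Definition 3.1.** A *growing graph* is a directed graph with a set of *frontier* vertices. It is initially empty and evolves by these operations:

- *New* creates an isolated frontier vertex.
- *Expand*$(x;y_1,\dots,y_k)$ gives a frontier vertex $x$ edges to existing vertices $y_1,\dots,y_k$ and removes $x$ from the frontier.
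- *Cut*$(x)$ deletes the edges leaving $x$ and removes $x$ from the frontier.

A vertex is *alive* if it reaches a frontier vertex, and *dead* otherwise. □

We simulate a growing graph inside a graph that only loses edges.

**Definition 3.2.** For $\ell\ge1$, let $\kappa=\lceil\log_2(2\ell+2)\rceil$ and $d=\kappa+\ell+1$. The *host* $H_\ell$ has a target $t$ and vertices $(i,z)$, where $0\le i\le2d+1$ is the *layer* and $z\in\{0,1\}^d$. Every vertex in layer 0 has an edge to $t$. The other edges go from layer $i$ to layer $i+1$ modulo $2d+2$, and overwrite one bit of $z$:

| layer $i$ | bit overwritten | value written |
|---|---|---|
| $0$ | $d$ | 0 or 1 |
| $1,\dots,d$ | $i$ | 0 or 1 |
| $d+1,\dots,2d$ | $2d+1-i$ | 0 or 1 |
| $2d+1$ | $d$ | 0 |

A *slot* is a word $x\in\{0,1\}^\ell$, identified with the vertex $(0,0^\kappa x0)$. Its *ports* are $0^\kappa x0$ and $0^\kappa x1$. The *route* from a source port $s$ to a destination port $s'$ via $\mu\in\{0,1\}^d$ is the path through the vertices
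$$(1+j,\ \mu_1\dots\mu_j\,s_{j+1}\dots s_d)\quad\text{and}\quad(2d+1-j,\ \mu_1\dots\mu_j\,s'_{j+1}\dots s'_d),\qquad 0\le j\le d.$$
The two halves meet at $(d+1,\mu)$. □

The host has $O(\ell^22^\ell)$ vertices and edges. The slot of $s$ has an edge to the first vertex of the route. The only edge leaving the last vertex goes to the slot of $s'$.

### 3.2 Update Rules

**The rules for slots.** All slots are initially frontier slots. A slot will be expanded at most once, with at most two successors, and will be used as a successor at most twice. To *expand* a slot $x$:

1. For each successor $y$, take a port of $x$ not yet used as a source and a port of $y$ not yet used as a destination. Join them by a route that is vertex-disjoint from all earlier routes (Lemma 5.1).
2. At every vertex of a new route except the last, delete the outgoing edge that leaves the route.
3. Delete all edges leaving $x$, except those entering its new routes.

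To *cut* a slot, delete all its outgoing edges. After either operation, the slot is no longer a frontier slot. All deletions are passed to an algorithm from Theorem 2.4.

**The rules for a growing graph.** *New* assigns to the new vertex $x$ a fresh slot $\mathit{slot}(x)$ and sets $\mathit{door}(x):=\mathit{slot}(x)$. *Cut*$(x)$ cuts $\mathit{slot}(x)$. For *Expand*$(x;y_1,\dots,y_k)$, take fresh slots $e_1,\dots,e_k$ and expand $\mathit{slot}(x)$ with the successor $e_1$ (with none if $k=0$). Then, for $i=1,\dots,k$:

1. Expand $e_i$ with the successors $\mathit{door}(y_i)$ and, if $i<k$, $e_{i+1}$.
2. Expand a fresh slot with the single successor $\mathit{door}(y_i)$, and make it the new $\mathit{door}(y_i)$.

Report $x$ as dead when $\mathit{slot}(x)$ ceases to reach $t$. When the slots run out, increase $\ell$ by one and replay all operations in a new host.

**The rules for a traced graph.** Keep a set $C$ of nodes found closed. Keep also a growing graph whose vertices are the tokens and $\checkmark$, where $\checkmark$ stays in the frontier forever. When a node outside $C$ is expanded, expand its tokens with their arcs. After each operation, repeatedly choose a node $v\notin C$ such that:

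- $v$ is marked, or
- $v$ is an or-node with all successors in $C$, or an and-node with a successor in $C$, or
- a token of $v$ is dead.

Add $v$ to $C$ and cut all its tokens. Counters and a queue find these nodes with linear total overhead.

**The rules for a tableau.** Maintain $G_0$ by the preceding rules, and the dependent nodes by backward search from blocked nodes. For each expanded complex state $u$, maintain a traced graph $V_u$, its *view*:

- The nodes of $V_u$ are $u$, the dependent nodes, and the successors of all these.
- The node $u$ and the dependent nodes are as in $G_u$. The other nodes keep their tokens but are unexpanded.
- In addition, every node closed in $G_0$ is marked.

To look up a status w.r.t. $u$, use $V_u$ if the node belongs to it, and $G_0$ otherwise. Propagate closure among complex non-states by counters, resetting the counter of a re-expanded node.

### 3.3 The Cost of Maintaining Statuses

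The following theorems are proved in Section 5. The first is independent of any particular logic.

**Theorem 3.3.** *The closed nodes of an evolving traced graph of final size $m$ can be reported after every operation in expected total time $O(m\log^6m)$, or in deterministic total time $m^{1+o(1)}$. The operations may depend on earlier reports.*

**Theorem 3.4.** *There is a status algorithm with expected total time $(N+UD)\,n^{O(1)}$ under every strategy. For PDL ABoxes this is $N\,n^{O(1)}$. For every fixed $\varepsilon>0$, deterministic time $(N+UD)^{1+\varepsilon}n^{O(1)}$ suffices.*

The remaining theorems are deterministic reductions. In each, the resulting algorithm is randomized only if the assumed one is.

**Theorem 3.5.** *Let $0<\varepsilon\le1$. Suppose that, for ABoxes with one nominal, one of the following exists:*

1. *a status algorithm with total time $N^{2-\varepsilon}n^{O(1)}$;*
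2. *an algorithm of any kind that decides satisfiability in time $N_{\max}^{2-\varepsilon}n^{O(1)}$, where $N_{\max}$ is the largest number of nodes in a tableau for the input.*

*Then satisfiability of Boolean circuits with $v$ inputs and $r$ gates is decidable in time $2^{(1-\varepsilon/2)v}(v+r)^{O(1)}$.*

Such an algorithm would refute SETH, which says that no $\delta>0$ allows $k$-SAT on $v$ variables to be solved in time $O(2^{(1-\delta)v})$ for all $k$. Since $U,D\le N$, neither factor of $UD$ in Theorem 3.4 can be given an exponent below 1 under randomized SETH.

**Theorem 3.6.** *Let $f$ be nondecreasing with $f(N)\ge N$. A status algorithm for PDL ABoxes with total time $f(N)\,n^{O(1)}$ yields an algorithm for decremental reachability with total time $f(m\log^{O(1)}m)\log^{O(1)}m$.*

The reduction in Section 3.2 is also deterministic. Hence PDL ABoxes have a deterministic status algorithm with time $N\,n^{O(1)}$ if and only if decremental reachability can be solved in deterministic time $m\log^{O(1)}m$.

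**Theorem 3.7.** *Let $0<\varepsilon\le1/2$. Suppose that a status algorithm for PDL ABoxes also answers, between steps, $Q$ queries about the relevance of unexpanded nodes, in total time $(N+Q)^{3/2-\varepsilon}n^{O(1)}$. Then the Boolean products of a $k\times k$ matrix with $k$ vectors arriving online can be computed in total time $k^{3-2\varepsilon}\log^{O(1)}k$.*

This would refute the online matrix-vector conjecture [7], which excludes total time $O(k^{3-\delta})$ for every $\delta>0$.

## 4 An Illustrative Example

Consider a traced graph with one token per node and with arcs parallel to the edges:

| node | kind | successors |
|---|---|---|
| $v_1$ | or | $v_2,v_3$ |
| $v_2$ | or | $v_1,v_4$ |
| $v_3$ | and | $v_5,v_6$ |
| $v_5$ | and | none; its token has an arc to $\checkmark$ |

The nodes $v_4$ and $v_6$ are unexpanded, and all nodes are open. Marking $v_6$ closes $v_6$ and $v_3$, which destroys the path from $v_1$ to $\checkmark$. The nodes $v_1$ and $v_2$ stay open because they reach $v_4$. Now expand $v_4$ with the single successor $v_1$. The tokens of $v_1,v_2,v_4$ die, and these nodes are closed, although each had an open successor.

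To see how such an insertion becomes a set of deletions, take the smallest host, with $\ell=1$ and $d=4$, and expand slot 1 with the successor 0. The route from port $0010$ to port $0001$ via $1100$ visits, in layers 1 to 9, the words
$$0010,\ 1010,\ 1110,\ 1100,\ 1100,\ 1101,\ 1101,\ 1001,\ 0001.$$
We delete the eight edges that leave the route early, and the edges from $(0,0010)$ to $t$ and to $(1,0011)$. Afterwards, slot 1 reaches $t$ exactly when slot 0 does.

For views, take $\Gamma=\{a{:}(p\lor\neg p),\ a{:}\langle\sigma\rangle(a\land p)\}$. Its two complex states share the dependent nodes $\{a\land p\}$ and $\{a,p\}$. Both nodes are open in $G_0$ and in the view of the state containing $a{:}p$. Both are closed in the other view.

## 5 Proofs

### 5.1 Correctness

**Lemma 5.1.** *Suppose that the routes chosen so far have distinct sources and distinct destinations. For any unused source $s$ and unused destination $s'$, some route from $s$ to $s'$ is vertex-disjoint from all of them. With tables of size $O(d2^d)$, it can be found and recorded deterministically in time $O(d^2)$.*

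*Proof.* Choose $\mu$ uniformly at random. In layer $1+j$, the new route visits a uniformly random one of the $2^j$ vertices with suffix $s_{j+1}\dots s_d$. An old route visits one of these vertices only if its source has that suffix.

All ports begin with $0^\kappa$. So there is no such old route if $j\le\kappa$, and there are fewer than $2^{j-\kappa}$ if $j>\kappa$. The probability of a collision in this layer is therefore zero for $j\le\kappa$, and less than $2^{-\kappa}$ for each of the other $\ell+1$ values of $j$. The second half is symmetric. Thus the expected number of collisions is less than $2(\ell+1)2^{-\kappa}\le1$.

Fix the bits of $\mu$ from left to right without increasing the conditional expectation. At the end there is no collision.

To compute the expectations, keep for each half, each $j$ and each suffix of length $d-j$ a binary tree of depth $j$. It counts the occupied vertices with that suffix and with each possible prefix. Once $h$ bits are fixed, put $h'=\min(h,j)$. The contribution of the layer is the counter for $\mu_1\dots\mu_{h'}$ divided by $2^{j-h'}$. So each bit takes time $O(d)$, and recording the route changes $O(d^2)$ counters. Each layer needs $O(2^d)$ counters. □

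**Lemma 5.2.** *After each operation on a growing graph, a vertex $x$ is alive if and only if $\mathit{slot}(x)$ reaches $t$ in the host.*

*Proof.* A door is replaced after receiving two edges, and each $e_i$ receives one edge. Hence the required ports are available. Outside layer 0, only vertices on earlier routes have lost outgoing edges. So all edges of a new route are present, and later operations never delete them.

A frontier slot still has its edge to $t$. A cut slot has no outgoing edge. From any other slot, a path must enter one of its routes and follow it to the corresponding successor. Consequently, a slot reaches $t$ if and only if a chain of successors leads from it to a frontier slot. It does not matter that frontier slots also have edges into the rest of the network.

The auxiliary slots used in an operation are all expanded by its end, and unused slots are not successors of any slot. The chains of auxiliary slots starting at $\mathit{slot}(x)$ lead exactly to the slots $\mathit{slot}(y)$ such that $(x,y)$ is an edge. The claim follows. □

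**Lemma 5.3.** *After each operation on a traced graph, $C$ is the set of closed nodes.*

*Proof.* Closed nodes stay closed, so assume inductively that all nodes in $C$ are closed. A node chosen by the rules violates a condition of Definition 2.1 in every set that contains it and is disjoint from $C$. It is therefore closed.

When no node can be chosen, the complement of $C$ satisfies conditions 1 and 2, and each of its tokens reaches a frontier vertex. Such a path contains no cut token, so it witnesses condition 3. Thus the complement of $C$ is viable. □

**Lemma 5.4.** *A node of $V_u$ is open in $V_u$ if and only if it is open in $G_u$. A simple node that is not dependent is open in $G_u$ if and only if it is open in $G_0$.*

*Proof.* Let $I$ be the set of simple nodes that are not dependent. No edge or arc leads from $I$ to a node outside $I$, and $G_0$ and $G_u$ agree on $I$. So intersecting a viable set of either graph with $I$ gives a viable set of both. This proves the second assertion. Let $O_I$ be the set of open nodes in $I$.

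Suppose that $O$ is viable in $V_u$. Its members in $I$ are unmarked and hence belong to $O_I$. A path ending at one of their tokens can be continued within $O_I$. Therefore $O\cup O_I$ is viable in $G_u$.

Conversely, $G_u$ arises from $G_0$ by the three operations, so no node closed in $G_0$ is open in $G_u$. The nodes of $V_u$ that are open in $G_u$ are therefore unmarked in $V_u$. They form a viable set there, as is seen by truncating each path at its first token in $I$. □

### 5.2 Complexity Analysis

*Proof of Theorem 3.3.* Correctness follows from Lemmas 5.1–5.3. We use one slot per vertex of the growing graph and two per edge, so the last host has $2^\ell=O(m)$. The sizes of successive hosts grow geometrically. Together they have $O(m\log^2m)$ vertices and edges, and all routing takes time $O(m\log^2m)$. Theorem 2.4 now gives both bounds.

The answers of the reachability algorithm are uniquely determined, and our rules use nothing else from it. Once the source of the operations and its own random choices are fixed, the sequence of deletions is thus independent of the algorithm's random bits. So the expected bound holds even when operations depend on earlier reports. □

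*Proof of Theorem 3.4.* A dependent node is blocked or already expanded, so its edges and arcs in $G_u$ never change. When a node becomes dependent, we add it and its successors to every view, if necessary, and give it its data from $G_u$. When a node becomes closed in $G_0$, we mark it in the views containing it. A new view is built from the current dependent nodes. Thus views evolve by the three operations, and Theorem 3.3 and Lemma 5.4 give the correct statuses for simple nodes and complex states.

A non-state being re-expanded is not closed, because its only successor has the same full label and is not closed. Resetting its counter therefore invalidates no earlier closure.

The graph $G_0$ has size $N\,n^{O(1)}$. There are at most $U\le N$ views, each of size $(D+1)\,n^{O(1)}$. The remaining work, including cache lookups in a trie, is within a factor $n^{O(1)}$ of the sum of these sizes. Since $\log N\le n^{O(1)}$, Theorem 3.3 gives the stated bounds. A tableau for a PDL ABox has no blocked node, so $D=0$ for it. □

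### 5.3 The Lower Bound for Nominals

Let $K$ be a circuit with inputs $x_1,\dots,x_k,y_1,\dots,y_k$, adding a dummy input if necessary. By De Morgan's laws, we may assume that its $r\ge2$ gates are literals or binary conjunctions and disjunctions. Treat the inputs as propositions and take a proposition $p_g$ for each gate $g$. Put $\mathit{sel}_h=\bigwedge_{g\ne h}\neg p_g$ and
$$
\mathit{def}_g=\begin{cases}
l & \text{if $g$ is a literal $l$ over the $y_j$,}\\
\langle\varrho\rangle(a\land l) & \text{if $g$ is a literal $l$ over the $x_i$,}\\
\langle\sigma\rangle\mathit{sel}_h\circ\langle\sigma\rangle\mathit{sel}_{h'} & \text{if $g=h\circ h'$ with }\circ\in\{\land,\lor\}.
\end{cases}
$$
Let $\theta=\bigvee_g(p_g\land\mathit{def}_g)$, and let $\mathit{out}$ be the output gate. The ABox $\Gamma_K$ consists of the assertions $a{:}(x_i\lor\neg x_i)$ for $1\le i\le k$, and
$$a{:}\langle\sigma\rangle\Big(\mathit{sel}_{\mathit{out}}\land[\sigma^*]\theta\land\bigwedge_{j=1}^k\big([\sigma^*]y_j\lor[\sigma^*]\neg y_j\big)\Big).$$
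Its size is polynomial in $k+r$. We translate $\sigma^*$ to the one-state automaton $S$.

**Lemma 5.5.** *$\Gamma_K$ is satisfiable if and only if $K$ is satisfiable.*

*Proof.* In a model, the state $a$ gives an assignment $b$ to the $x_i$. A witness $w$ for the diamond gives an assignment $c$ to the $y_j$, which is constant on the states $\sigma^*$-reachable from $w$. If one of these states satisfies $\mathit{sel}_h$, then by $\theta$ it satisfies $\mathit{def}_h$. By induction on the circuit, $h$ is then true under $(b,c)$. In particular, $\mathit{out}$ is true.

Conversely, let $(b,c)$ satisfy $K$. Take a state $a$ with valuation $b$. For each true gate $g$, take a state $w_g$ with valuation $c$ in which $p_g$ is the only true gate proposition. Let $\sigma$ lead from every state to every $w_g$, and let $\varrho$ lead from every state to $a$. Each $w_g$ satisfies $p_g\land\mathit{def}_g$, and $w_{\mathit{out}}$ witnesses the diamond. □

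**Lemma 5.6.** *Every tableau for $\Gamma_K$ has at most $2^kn^{O(1)}$ nodes. In a fully expanded tableau, the root is closed if and only if $K$ is unsatisfiable.*

*Proof.* The complex part branches only on the $k$ disjunctions $x_i\lor\neg x_i$. So there is at most one complex state $u_b$ for each assignment $b$. These states contain no box assertions and have the same diamond. Hence they share their only successor $w_0$.

A successor of a simple state has either the label $\{a\land l\}$ or the label
$$\{\mathit{sel}_h,\ [S]\theta,\ [S]l_1,\dots,[S]l_k\},$$
where the literals $l_j$ describe an assignment $c$ to the $y_j$. Call the latter node $w(h,c)$. The only blocked nodes have labels $\{a,l\}$. Such a node is absorbed by $u_b$ if $b$ satisfies $l$, and conflicts with $u_b$ otherwise. Thus no re-expansion occurs.

Whatever the order of the rules, paths through non-states have polynomial length, and each disjunction is decomposed at most once on such a path. There are at most $2^k$ maximal paths of this kind from the root, at most $2r2^k$ from $w_0$, and at most $2r$ from each of the at most $r2^k$ nodes $w(h,c)$. This proves the size bound.

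Now let the tableau be fully expanded. It has no tokens. So in $G_{u_b}$, an unmarked or-node is open exactly when some successor is open, and an unmarked and-node exactly when all are.

A branch from $w(h,c)$ that chooses a disjunct of $\theta$ with $g\ne h$ ends in a clash. A branch that chooses $h$ has a clash exactly when $h$ is a $y$-literal false under $c$. Otherwise, it ends in a state whose successors are the nodes $w(h',c)$ for the required arguments $h'$ of $h$, or the node $\{a\land l\}$ if $h$ is an $x$-literal $l$. By induction on $h$, the node $w(h,c)$ is open in $G_{u_b}$ exactly when $h$ is true under $(b,c)$.

The same analysis applies to $w_0$, whose branches also choose $c$. Hence $u_b$ is open exactly when some $(b,c)$ satisfies $K$. □

*Proof of Theorem 3.5.* In case 2, apply the assumed algorithm to $\Gamma_K$. In case 1, expand a tableau for $\Gamma_K$ in breadth-first order and read the status of the root. By Lemmas 5.5 and 5.6, either method decides satisfiability of $K$ in time $2^{(2-\varepsilon)k}n^{O(1)}$, where $k=\lceil v/2\rceil$. □

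### 5.4 The Lower Bounds for PDL

We construct a PDL ABox of size $\ell^{O(1)}$ whose tableau simulates $H_\ell$, with a switch for each edge.

A *move* is a pair consisting of a layer and a value that may be written there, or the additional move *exit* from layer 0 to $t$. The edges of $H_\ell$ correspond to the pairs $(e,z)$, where $e$ is a move and $z$ is the word at the tail. For each move, take an atomic program $\sigma_e$ and a proposition $p_e$, and put $\chi_e=\langle\varrho\rangle(p_e\land\neg p_e)$. We use the following automata.

- The states of $A$ are the layers, the moves, and the only accepting state $\mathit{fin}$. The initial state is 0. A move $e$ from layer $i$ gives the transitions $(i,\chi_e?,e)$ and $(e,\sigma_e,i')$, where $i'$ is the next layer, or $\mathit{fin}$ if $e$ is *exit*.
- For $1\le j\le d$, the automaton $B_j$ has the initial state 0 and the accepting state 1. If $e$ writes $c$ to bit $j$, then $\sigma_e$ leads from both states to $c$. All other letters $\sigma_e$, and $\varrho$, preserve the state.

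These are automata for programs of length $O(d)$. The automaton $A$ describes an iterated sequence of choices followed by the exit, and $B_j$ says that the last value written to bit $j$ is 1. Let
$$\Gamma_\ell=\{a{:}\langle\varrho\rangle\langle A,0\rangle p\}\cup\{a{:}[\varrho][B_j,0]\top\mid1\le j\le d\}.$$

Put $Z(z)=\{[B_j,z_j]\top\mid1\le j\le d\}$. Let $v(i,z)$ and $\mathit{sw}(e,z)$ be the simple non-states without reduced formulas whose labels are, respectively,
$$\{\langle A,i\rangle p\}\cup Z(z)\qquad\text{and}\qquad\{p_e\land\neg p_e\}\cup Z(z).$$
We call the latter nodes *switches*.

The root leads through one complex state to $v(0,0^d)$. At $v(i,z)$, first unfold the $d$ boxes and then the diamond. This gives one branch for each move $e$ from layer $i$. Decomposing the test and unfolding $\langle A,e\rangle p$ leads to a state $\mathit{st}(e,z)$ whose diamonds are $\chi_e$ and $\langle\sigma_e\rangle\langle A,i'\rangle p$. Its successors are $\mathit{sw}(e,z)$ and $v(i',z')$, where $z'$ results from $z$ by the move $e$. From $v(\mathit{fin},z)$, a single path fulfills the eventuality and ends in a state without successors.

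Fix a set of *withheld* slots not containing $0^\ell$. The strategy *prepares* the tableau by expanding everything in this way, except the switches and the nodes of withheld slots. This produces $2^\ell\ell^{O(1)}$ nodes, none with a clash. Later, it may *release* a withheld slot by continuing the preparation at its node.

To mirror the deletion of a host edge $(e,z)$, the strategy expands $\mathit{sw}(e,z)$. The resulting clash closes $\mathit{st}(e,z)$, which we then call *killed*. We never expand or cut a slot while it is withheld, so withheld slots remain frontier slots. One pass through the layers leads from $(0,0^d)$ to every slot. Hence the tableau has a node for every slot, and it contains all switches needed for expanding or cutting slots that are not withheld.

**Lemma 5.7.** *After any such deletions and releases:*

1. *a node $v(i,z)$ of the tableau, with $i$ a layer, is open if and only if $(i,z)$ reaches $t$ in the host;*
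2. *the node of a withheld slot is relevant if and only if the host has a path from slot $0^\ell$ to it that meets no other withheld slot.*

*Proof.* Call a simple node *main* if it is neither a switch nor the successor of a switch. An *end* is the node of a withheld slot or the last state below some $v(\mathit{fin},z)$. Let $O$ consist of the unexpanded switches and the main nodes that have a path to an end avoiding killed states.

We check that $O$ is viable in $G_0$. It contains no clash, and each of its or-nodes has a successor in it. A state $\mathit{st}(e,z)\in O$ is not killed, so both its successors are in $O$. In a main node, each token is the unique eventuality of the label, or leads to it or to $\checkmark$ by local arcs. That eventuality is carried along the path to an end, where it is fulfilled or belongs to an unexpanded node.

Conversely, let $v(i,z)$ be open. Its token has a path through open nodes to $\checkmark$ or to an unexpanded node. Switches have no tokens, killed states are closed, and arcs to $\checkmark$ occur only below the nodes $v(\mathit{fin},z')$. Therefore $v(i,z)\in O$.

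Tableau paths that avoid killed states correspond to host paths without withheld slots before their last vertex. Since every withheld slot has an edge to $t$, assertion 1 follows.

For assertion 2, a path to a withheld node that avoids killed states lies in $O$ from $v(0,0^d)$ onwards. The two complex nodes are open whenever $v(0,0^d)$ is. Conversely, a path without closed nodes avoids killed states. □

*Proof of Theorem 3.6.* Given an instance of decremental reachability, subdivide every edge. Build the result as a growing graph, expanding every vertex except the target. Deleting an original edge amounts to cutting its subdividing vertex, and a vertex reaches the target exactly when it is alive.

Simulate this growing graph in $H_\ell$ with $2^\ell=O(m)$. Assign slot $0^\ell$ to the target, so that the root never closes. Prepare the tableau for $\Gamma_\ell$ with no withheld slots, and mirror all host deletions in it. By Lemmas 5.2 and 5.7, the status algorithm tells us which vertices have become disconnected. We have $N\le m\log^{O(1)}m$ and $n\le\log^{O(1)}m$. By Lemma 5.1, all steps can be computed in time $m\log^{O(1)}m$. □

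*Proof of Theorem 3.7.* Let $M$ be the matrix. We use a growing graph with $O(k^2)$ vertices and edges in total, simulated as above with $2^\ell=O(k^2)$.

Create vertices $g_0,\dots,g_{k+1}$, $c_1,\dots,c_k$ and $w_1,\dots,w_k$. Assign slot $0^\ell$ to $g_0$, withhold the slots of $g_1,\dots,g_{k+1},w_1,\dots,w_k$, and prepare the tableau. Expand $g_0$ with the successor $g_1$, and each $c_j$ with the successors $w_i$ such that $M_{ij}=1$. When the $h$-th vector $y$ arrives:

1. Create a vertex $x_h$ and expand it with the successors $c_j$ such that $y_j=1$.
2. Release the slot of $g_h$, and expand $g_h$ with the successors $x_h$ and $g_{h+1}$.
3. Query the relevance of the node of each $w_i$.
4. Cut $x_h$.

At step 3, the frontier vertices of the growing graph are exactly those with withheld slots. A host path from slot $0^\ell$ therefore follows chosen routes until it meets a withheld slot. By Lemma 5.7, the node of $w_i$ is relevant exactly when $g_0$ reaches $w_i$ in the growing graph. Since $x_1,\dots,x_{h-1}$ have been cut, this holds exactly when $(My)_i=1$. The root stays open because $g_0$ reaches $g_{h+1}$.

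Finally, $N\le k^2\log^{O(1)}k$, $Q=k^2$ and $n\le\log^{O(1)}k$, which gives the stated time. □

## 6 Concluding Remarks

We have separated the costs of the two features that the calculus of [11] combines. Up to factors polynomial in the input, eventualities can be checked after every step in expected time linear in the tableau. With nominals, expected quadratic time suffices, and under randomized SETH the exponent cannot be lowered. The hard ABoxes have one nominal and no eventualities. For them, sharing simple nodes among complex states keeps the tableau small, but under SETH the work of evaluating those nodes cannot be substantially shared.

The upper bounds are asymptotic. They carry large logarithmic factors, and we have not implemented the algorithm. By Theorem 3.6, a simpler method with the same guarantee under every strategy would also solve decremental reachability in nearly linear time.

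Theorem 3.7 concerns testing a prescribed node for relevance. A prover needs only to find some relevant unexpanded node. We leave open whether this can be done within linear total time.
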